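\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\av}[1]{[\![#1]\!]}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Real}{Re}

\title{How fast can series expansions converge\\ for a random porous network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the infinite network on $\Z^d$, $d\ge2$, whose bonds independently have
conductance $1$ with probability $p$, where $p_c<p<1$, and conductance
$\sigma\in[0,1/2]$ otherwise. The standard Fourier transform schemes, their Krylov
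accelerations, and subspace substitution all build the electric field from products of
two projections, one local and one non-local. We determine, up to a logarithmic factor in
the exponent, the least root mean square error that any such method can attain with $N$
applications of the non-local projection. For large $N$ it lies between
$\exp[-(\sqrt N+N\sqrt\sigma)\log^CN]$ and $C\exp[-c(\sqrt N+N\sqrt\sigma)]$,
uniformly in $\sigma$. Thus $O(\log^2(1/\varepsilon))$ applications give accuracy
$\varepsilon$ at every contrast, and for insulating pores the exponent $2$ cannot be
lowered. The upper bound is attained by expanding in the variable of subspace
substitution with a fictitious spectral gap $1/N$. The lower bound holds even if the
spectral measure is known exactly. It rests on constructing many distinct resonances,
all excited by the applied field, near the edge of the spectrum.
\end{abstract}

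{\bf Keywords:} Resolvent, Series Expansions, Random Resistor Networks, Percolation,
Iterative Methods.
\vskip 3mm
{\bf MSC codes:} 65F10, 65B10, 35B27, 60K35, 47A10

\section{Introduction}

This paper asks how accurately the field
\begin{equation}\label{field}
E_z=e+(zI-A)^{-1}h,\qquad A=\Gamma Q\Gamma,\qquad h=\Gamma Qe,
\end{equation}
can be computed with a given number of applications of $\Gamma$, where
\begin{itemize}
\item each bond of $\Z^d$, $d\ge 2$, is independently open with probability $p$, with
$p_c<p<1$ and $p_c$ the percolation threshold, and $Q$ is multiplication by the
indicator $\chi$ of the open bonds,
\item fields are stationary random functions of the bonds, and the squared norm of a
field is its expected sum of squares per lattice site,
\item $\Gamma$ is the orthogonal projection onto the closure $\CE$ of the gradients of
stationary square integrable potentials, and $A$ acts on $\CE$,
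\item $e$ is the uniform unit field in the first coordinate direction.
\end{itemize}
Open bonds have conductance $1$, and closed bonds, the pores, have conductance
$\sigma\in[0,1/2]$. With $z=-\sigma/(1-\sigma)$ the conductance is
$\mathsf L=(1-\sigma)(Q-zI)$, and $E_z$ is the electric field produced by the applied
field $e$. If $\nu$ is the spectral measure of $A$ in the vector $h$, the effective
conductivity is \cite{Bergman,GP,M02}
\begin{equation}\label{eff}
\sigma_*=(1-\sigma)\Big[p-z-\int_0^1\frac{d\nu(\lambda)}{\lambda-z}\Big].
\end{equation}
We will see that $\int\lambda^{-2}d\nu<\infty$, so \eqref{field} and \eqref{eff}
make sense at $\sigma=0$ too.

The expensive operation is $\Gamma$, which is applied in Fourier space. To reach accuracy
$\varepsilon$, the usual estimates require of order $\sigma^{-1}\log(1/\varepsilon)$
applications for the scheme of Moulinec and Suquet \cite{MS}, and
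$\sigma^{-1/2}\log(1/\varepsilon)$ for that of Eyre and Milton \cite{EM} or for conjugate
gradients \cite{Zeman}. The latter count is optimal for the worst matrix of condition
number $1/\sigma$: see \cite{DEM} and references therein. Milton \cite{M16,M24} showed
that subspace substitution gives a faster series if the spectrum is known to lie in a
smaller interval $[z^-,z^+]$. When $z^->0$ that series converges geometrically even at
$\sigma=0$. Such gaps exist for sufficiently regular pores \cite{Bruno,Schneider}, and
their effect on the different schemes is studied in \cite{MSM}.

The paper \cite{M24} leaves open the truncation error of its series and how it compares with
other methods. For a random composite these questions take a different form, as
no gap is expected. Following an argument of Hesselbo, Jonckheere and Luck \cite{JL}
predicted, and observed numerically, exponentially thin Lifshitz tails reaching the ends of the
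spectrum. We ask what the best method can achieve in this situation.

Let $\CK_N$ be the span of the fields obtained by applying to $e$ a product of factors
$Q$ and $\Gamma$ that contains $\Gamma$ at most $N$ times. All the methods just
mentioned have their iterates in $\CK_N$ after $N$ applications of $\Gamma$. This remains
so with any number of auxiliary fields, and with coefficients chosen adaptively from
volume averages, which are deterministic in the infinite network. Define
\[
\epsilon_N(\sigma)=\min_{F\in\CK_N}\|E_z-F\|,\qquad
\sigma_*^{(N)}=\min_{\deg P<N}\big\langle e+P(A)h,\ \mathsf L\,(e+P(A)h)\big\rangle .
\]
The numbers $\sigma_*^{(N)}$ are the energies of the conjugate gradient iterates. They
are also the classical variational upper bounds on $\sigma_*$ that use correlation
functions up to order $2N+1$, the case $N=1$ being Beran's bound \cite{M02}.
Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $p$ and may
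change from line to line.

\begin{theorem}\label{main}
Let $d\ge2$ and $p_c<p<1$. For all $N\ge N_0(d,p)$ and all $\sigma\in[0,1/2]$,
\begin{equation}\label{mainbound}
\exp\big[-(\sqrt N+N\sqrt\sigma)\log^CN\big]\ \le\ \epsilon_N(\sigma)\ \le\
C\exp\big[-c(\sqrt N+N\sqrt\sigma)\big].
\end{equation}
The same two bounds hold for $\sigma_*^{(N)}-\sigma_*$. The upper bound is attained by
the first $N$ terms of the series \eqref{series} with $z^-=1/N$ and $z^+=1$.
\end{theorem}

Consequently, for small $\varepsilon$, the number of applications of $\Gamma$ that the best method of
this kind needs lies between $N_*/\log^CN_*$ and $CN_*$, where
\[
N_*=\min\big\{\log^2(1/\varepsilon),\ \sigma^{-1/2}\log(1/\varepsilon)\big\}.
\]

The main work is the lower bound. We know of no earlier one for this network that
applies to all Krylov methods, and it does not follow from knowing the tails or the
support of $\nu$. It comes from the following result on the fine structure of $\nu$.

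\begin{theorem}\label{spread}
Let $d\ge2$ and $p_c<p<1$. There is a constant $C_1$ such that, for $N$ large,
$\ell=\log N$, and every $x\in[1/N,\ell^{-C_1}]$, the interval $[x,x(1+\ell^{-30})]$
contains $N+1$ closed intervals, at mutual distances at least $\exp(-\ell^{11})$, each
of $\nu$-measure at least $\exp(-C/\sqrt x)$.
\end{theorem}

\section{The periodic network and some elementary identities}

Most of the analysis is done on the torus $(\Z/L\Z)^d$, with $L$ large compared with all
other parameters. There $\|F\|$ is the ordinary $\ell^2$ norm, $\|F\|_U$ is the norm
over a set $U$ of bonds, $\Gamma$ projects onto the space $\CE$ of periodic gradients, and
$\av F^2=L^{-d}\Ex\|F\|^2$. Distances between sites are in the maximum norm.
The measure $\nu_L$ is defined by $\int f\,d\nu_L=L^{-d}\Ex\langle h,f(A)h\rangle$.
It has mass at most $1$, and by translation invariance
\begin{equation}\label{point}
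\Ex|(f(A)h)(b)|^2\le\av{f(A)h}^2=\int|f|^2d\nu_L\quad\text{for every bond }b .
\end{equation}
The mean periodic effective conductivity converges to $\sigma_*$ for each $\sigma>0$
\cite{CI,Owhadi}. By \eqref{eff}, $\nu_L$ therefore converges weakly to $\nu$.
We will also use the discrete Calder\'on--Zygmund inequality, a standard consequence of the
Marcinkiewicz multiplier theorem: $\Gamma$ is bounded in the $4$-norm, uniformly in $L$.

The kernel of $A$ consists of the gradients that vanish on open bonds. Hence
$h\perp\ker A$, so that $E_z$ is analytic at $z=0$. For the same reason
\begin{equation}\label{ker}
\|F\|\le\|\widetilde F\|\quad\text{if}\quad F,\widetilde F\in\CE,\quad F\perp\ker A,\quad Q\widetilde F=QF .
\end{equation}
Let $G_z=(zI-A)^{-1}\Gamma$. If primes refer to a second configuration and
$\Delta=Q'-Q$, then
\begin{equation}\label{res}
E_z'-E_z=G_z\Delta E'_z=G'_z\Delta E_z,\qquad G_z'-G_z=G_z'\Delta G_z .
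\end{equation}
If $\Delta$ is supported on $U$, Duhamel's formula for $X(t)=\exp(itA)h$ gives
\begin{equation}\label{duh}
\|X'(t)-X(t)\|\le|U|^{1/2}+\Big|\int_0^t\|X(s)\|_U\,ds\Big| .
\end{equation}

\begin{lemma}\label{local}
Let $U$ be a fixed set of bonds. Conditionally on any values of $\chi$ on $U$, the mean of
$\|X(t)\|_U^2$ is at most $(2+|t|)^2|U|$. Moreover there is a random variable $Z_U$ with
$\Ex Z_U^2\le C|U|$ such that
\[
\|f(A')h'\|_U\le Z_U\|f\|_{C^4[0,1]}
\]
for all $f\in C^4[0,1]$ and all configurations $\chi'$ that agree with $\chi$ outside $U$.
\end{lemma}

\begin{proof}
Add $\|X(t)\|_U$ to the right side of \eqref{duh}, and call the result $Z(t)$. It bounds
$\|X'(t)\|_U$ for every such $\chi'$, and $\Ex Z(t)^2\le(2+|t|)^2|U|$ by \eqref{point}.
Overwriting $\chi$ on $U$ produces the conditional law, which proves the first claim.
Each $f$ has an extension $f(\lambda)=\int\hat f(t)\exp(it\lambda)dt$ with
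$|\hat f(t)|\le C\|f\|_{C^4}(1+|t|)^{-4}$. So we may take
$Z_U=C\int Z(t)(1+|t|)^{-4}dt$.
\end{proof}

\section{Motivating the strategy}

Since $Q$ and $\Gamma$ are projections and $\Gamma e=0$, every field in $\Gamma\CK_N$ has
the form $P(A)h$ with $\deg P\le N$. Conversely $e+P(A)h\in\CK_N$ if $\deg P<N$. Put
$r(\lambda)=1-(z-\lambda)P(\lambda)$, so that $r(z)=1$. In the infinite network,
$F=e+P(A)h$ satisfies
\begin{equation}\label{err}
\|E_z-F\|^2=\int\frac{|r|^2\,d\nu}{(\lambda-z)^2},\qquad
\langle F,\mathsf LF\rangle-\sigma_*=(1-\sigma)\int\frac{|r|^2\,d\nu}{\lambda-z}.
\end{equation}

A dead-end wire of length $n$ has resistance $n$ and leaks through about $n$ pores. It
therefore resonates at $\lambda\approx n^{-2}$, and it occurs with probability
exponentially small in $n$. This suggests the tail $\nu([0,t])\approx\exp(-c/\sqrt t)$. If we pretend
that there is a gap of size $t$, we make an error $\exp(-cN\sqrt t)$ on $[t,1]$ and
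$\exp(-c/\sqrt t)$ on $[0,t]$. The two balance at $t=1/N$. Section 4 justifies this.

The converse needs much more. A measure with masses $\exp(-2^j)$ at the points $4^{-j}$
has the same tail, yet a polynomial that vanishes at the first $N$ of these points makes
\eqref{err} doubly exponentially small in $N$. Adding a dense set of sufficiently light atoms
gives full support and still allows faster than geometric convergence. So we must show
that the network has too many distinct resonances for $N$ zeros to remove. The disorder
is binary, so there is no continuous parameter with which to move a resonance. Also, a
resonance counts only if the applied field excites it.

In Section 5 we use the length of a wire to place a resonance approximately, and its
point of attachment to ensure that it is excited. We then flip about $\log N$ distant
bonds, at which the resonant field takes rapidly decreasing values, to obtain more than $N$
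distinct resonances. Section 6 shows that these suffice.

\section{A series that converges at every contrast}

\subsection{Extending potentials into the pores}

That an extension property produces a spectral gap goes back to Bruno \cite{Bruno}. We
obtain one by the renormalization used in \cite{AP}.

Let $K$ divide $L$. The \emph{blocks} are the cubes $Ki+\{0,\dots,K\}^d$, and two blocks
are adjacent if they intersect. Call a site \emph{deep} if an open path joins it to a
site at distance $K$. Let $B^*$ be the set of sites within distance $2K$ of a block $B$.
Call $B$ \emph{good} if $B$ and each adjacent block contain a deep site, and any two open
paths of diameter at least $K$ in $B^*$ are connected within $B^*$. Otherwise $B$ is \emph{bad}.
For $p>p_c$ the probability of being good tends to $1$ as $K\to\infty$ \cite{PP,AP}. Since goodness
depends only on $B^*$, Peierls' argument allows us to fix $K$ so that
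\begin{equation}\label{peierls}
\Pro(B\text{ lies in a connected set of more than }m\text{ bad blocks})\le C\exp(-cm).
\end{equation}

We will modify configurations in two ways. First some blocks are made \emph{solid}, meaning
that all their bonds are opened. Afterwards some bonds may be flipped. Call a block
\emph{regular} if it was good or has been made solid, and is farther than $3K$ from every
flipped bond. Give each regular block $B$ an anchor $x_B\in B$, taken to be an originally
deep site if $B$ was good. Then for regular $B$:
\begin{itemize}
\item[(i)] $x_B$ is joined to the anchor of each adjacent regular block by an open path
within distance $3K$ of $B$;
\item[(ii)] each site $x\in B$ is joined to $x_B$ by such a path, or else all of its
cluster is at distance less than $K$ from $x$.
\end{itemize}
Indeed, a solid block adjacent to a good block $B$ contains a deep site, which is joined
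to $x_B$ in $B^*$. The original cluster of a site of $B$ that was not deep either is
unchanged, or meets a solid block equal or adjacent to $B$. The other cases are immediate.

\begin{lemma}\label{ext}
Suppose each connected component of irregular blocks has at most $m$ blocks, with $m<L/K$.
For every potential $V$ there is a potential $\widetilde V$, with $\widetilde V-V$ constant on each
open cluster, such that
\begin{equation}\label{extpoint}
|\nabla\widetilde V(b)|\le\sum_{b'\in D(b)}|Q\nabla V(b')| .
\end{equation}
Here $D(b)$ consists of the bonds within distance $4K$ of a regular block containing $b$
or, if there is none, of the irregular component containing $b$. In particular
$\|\nabla\widetilde V\|\le Cm\|Q\nabla V\|$, and $A$ has no spectrum in $(0,c/m^2)$.
\end{lemma}

\begin{proof}
For each cluster that meets a regular block but contains no anchor, choose one of its
sites in a regular block $B$ and link it to $x_B$. These links form a forest on the set of
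clusters. Add closed bonds as further links to complete a spanning tree. Choose the
constants $\widetilde V-V$ so that $\widetilde V$ agrees at the two ends of each link.
The open bonds and links form a connected graph, each edge of which has both ends in a
common block. It suffices to join the ends of $b$ in this graph within the region
defining $D(b)$.

By (i) and (ii), any two sites of a regular block are joined in this graph within
distance $3K$ of that block. This settles the first case. Now let $b$ lie in an irregular
component $\CC$, and let $\partial\CC$ be the set of blocks outside $\CC$ adjacent to it.
These are regular. Take any path joining the ends of $b$, and assign to each step a block
containing it. Each excursion from $\CC$ begins in a block $B_1\in\partial\CC$ and ends in
a block $B_2\in\partial\CC$. If $B_1$ and $B_2$ are connected within $\partial\CC$, we can
replace the excursion by a path along $\partial\CC$, and \eqref{extpoint} follows.

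That they are connected follows by a parity argument as in \cite{Timar}. Let $\mathcal Z$ be the
component of $B_1$ in $\partial\CC$. Each triangle in the adjacency graph of blocks has an
even number of edges between $\mathcal Z$ and $\CC$. So does a straight loop round the
torus that avoids $\CC$, and such a loop exists in each direction. These cycles generate all
cycles modulo $2$. Closing up the excursion through $\CC$ shows that $B_2\in\mathcal Z$.

Finally, each $D(b)$ has at most $Cm$ bonds, and each bond lies in at most $Cm$ of these
sets. The Cauchy--Schwarz inequality and \eqref{ker} give the last assertions.
\end{proof}

\subsection{Removing the large defects}

Given $m$, define the \emph{cleaned} configuration $\chi^\circ$ by making solid all
components of more than $m$ bad blocks. By Lemma~\ref{ext}, $A^\circ$ has no spectrum
in $(0,\delta)$, where $\delta=c/m^2$. The construction commutes with translations by
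$K\Z^d$, so fields built from it satisfy $\Ex|F(b)|^2\le K^d\av F^2$.

A bond $b$ is changed only on an event that depends on the bonds within distance $Cm$ of
$b$ and that has probability at most $C\exp(-cm)$, by \eqref{peierls}. By
Lemma~\ref{local},
\[
\Ex\big[|\chi^\circ(b)-\chi(b)|\,|X(s)(b)|^2\big]\le Cm^d\exp(-cm)(2+|s|)^2 .
\]
Use this in \eqref{duh}, with $U$ the set of changed bonds, and integrate against
$\hat f(t)$. This gives
\begin{equation}\label{compare}
\av{f(A)h-f(A^\circ)h^\circ}\le C\exp(-cm)\|f\|_{C^4[0,1]} .
\end{equation}
Take $f=1$ on $[0,\delta/2]$ and $f=0$ on $[\delta,1]$, with $\|f\|_{C^4}\le Cm^8$. Then
$f(A^\circ)h^\circ=0$. Choosing $m$ of order $t^{-1/2}$, we find
\begin{equation}\label{tail}
\nu([0,t])\le C\exp(-c/\sqrt t),
\end{equation}
and the same for $\nu_L$ when $L$ is large in terms of $t$. In particular
$\int\lambda^{-2}d\nu<\infty$.

\subsection{The series and its truncation error}

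Subspace substitution \cite{M24} expands the resolvent in powers of
\[
v=\frac{w-1}{w+1},\qquad w=\sqrt{\frac{z-z^-}{z-z^+}} .
\]
We use this variable, but keep a scalar factor outside the sum. The coefficients are then
Chebyshev polynomials $T_k$, by their classical generating function:
\begin{equation}\label{series}
\frac1{z-\lambda}=\frac{4v}{(z^+-z^-)(1-v^2)}\Big[1+2\sum_{k\ge1}v^kT_k(\xi)\Big],
\qquad \xi=\frac{2\lambda-z^+-z^-}{z^+-z^-}.
\end{equation}
Let $P(\lambda)$ consist of the terms with $k<N$. The fields $T_k(\xi(A))h$ do not depend on
$\sigma$, and each costs one application of $\Gamma$. The three-term recurrence gives, for
all $\lambda$,
\[
r(\lambda)=\frac{2v^N}{1-v^2}\big[T_N(\xi)-vT_{N-1}(\xi)\big].
\]
Take $z^-=1/N$ and $z^+=1$, and write $|v|=\exp(-\beta_z)$. Then
$\cosh\beta_z=|\xi(z)|$, so $\beta_z\ge\beta_0$ and $\beta_z$ is comparable to
$\sqrt{\sigma+1/N}$. For $k\le N$ we have $|T_k(\xi)|\le1$ when $\lambda\in[1/N,1]$, and
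$|T_k(\xi)|\le\exp(N\beta_0)$ when $\lambda\in[0,1/N]$. By \eqref{err} and \eqref{tail} the error is
at most
\[
C\sqrt N\exp[-N(\beta_z-\beta_0)]\,\big[\exp(-N\beta_0)+\exp(-c\sqrt N)\big].
\]
The quantity $N(\beta_z-\beta_0)$ is non-negative, and is at least $cN\sqrt\sigma$ once
$\sigma\ge C/N$. This proves the upper bound in \eqref{mainbound}. The energy error in
\eqref{err} is at most the square of the field error, so the upper bound on
$\sigma_*^{(N)}-\sigma_*$ follows too.

\section{Obtaining many distinct resonances}

We now prove Theorem~\ref{spread}. Put
\[
m=\lceil\ell^{11}\rceil,\qquad J=\lceil\log_2(N+1)\rceil,\qquad T=\exp(\ell^{10}),
\qquad\gamma=T^{-50d},\qquad q=2d-2 .
\]
Let $n$ be the integer nearest to $\pi/(2\sqrt{qx'})$, where $x'$ is the midpoint of
$[x,x(1+\ell^{-30})]$. Thus $c\ell^{C_1/2}\le n\le C\sqrt N$. The symbol $\Lambda$ denotes a power of
$\ell$ whose exponent may change from line to line but does not depend on $C_1$. We choose
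$C_1$ last, so that each quantity $\Lambda n^{-1/4}$ occurring below is $o(\ell^{-30})$.

The \emph{slot} is the row of sites $s_k=(k,0,\dots,0)$, $1\le k\le2n$. Its
\emph{neighbors} are the sites outside it that are adjacent to it. The \emph{tube} $\Sigma$ is the
union of the blocks that come within distance $20K$ of the slot; it has at most $Cn$ bonds.
Let $\CB$ be the set of bonds within distance $T^7$ of the origin. The \emph{grid} consists
of the points $z=(j+i)\gamma$ with $j$ an integer and $0\le j\gamma\le1$.

\subsection{A good set of environments}

For $|\zeta|\le\delta/2$, the Neumann series shows that $|E^\circ_\zeta(b)|\le M(b)$, where
\[
M=1+\sum_{k\ge0}(1-\delta/2)^{-k-1}\big|(I-A^\circ)^kh^\circ\big| .
\]
Let $k_0=\lceil\ell^9\rceil$. For $k\le k_0$, \eqref{tail} with $t=(k+1)^{-2/3}$ and
\eqref{compare} give $\av{(I-A^\circ)^kh^\circ}\le C\exp(-ck^{1/3})$, and the prefactors are
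bounded. Beyond $k_0$ the norms of the terms decrease by a factor $1-\delta/2$ at each step.
So $\av M\le C$, and the terms with $k>k_0$ have a sum of norm at most $\exp(-c\ell^3)$.
The rest of $M$ has mean fourth power at most $C^{k_0}$, by the Calder\'on--Zygmund
inequality. Therefore
\begin{equation}\label{Y}
Y=M\,\mathbf 1_{\{M>T\}}\quad\text{satisfies}\quad\av Y\le\exp(-c\ell^3).
\end{equation}

Let $\kappa(b,b')^2$ be four times the average of $|G^\circ_\zeta(b,b')|^2$ over the circle
$|\zeta-x|=x/2$, which lies in the gap. By Cauchy's formula,
$|G^\circ_\lambda(b,b')|\le\kappa(b,b')$ when $|\lambda-x|\le x/4$. The symmetric kernel $\kappa^2$ has row sums at most
$16N^2$. Define $W\ge 0$ by
\[
W(b)^2=\sum_{k=1}^J\ \sum_{b_1,\dots,b_k}\kappa(b,b_1)^2\kappa(b_1,b_2)^2\cdots\kappa(b_{k-1},b_k)^2\,Y(b_k)^2 .
\]
Then $\av W^2\le J(16N^2)^J\av Y^2\le\exp(-c\ell^3)$.

Fix neighbors $y_1,y_2$ of the slot with $y_2-y_1=(n',0,\dots,0)$, where $n'\in[n,2n)$ is a
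multiple of $K$. Call $\chi$ \emph{favorable} if
\begin{itemize}
\item[(a)] the potential of $E_0^\circ$ increases by at least $n/2$ from $y_1$ to $y_2$;
\item[(b)] $\|M\|_\Sigma\le\ell\sqrt n$ and $\sum_{b\in\Sigma}W(b)\le\exp(-\ell^{5/2})$;
\item[(c)] $\chi=\chi^\circ$ on $\CB$ and, at every grid point $z$, both
$\|E_z-E_z^\circ\|_\CB$ and the norm of $G_z-G_z^\circ$ on fields supported in $\CB$ are at
most $\gamma/4$;
\item[(d)] $Z_\CB\le T|\CB|^{1/2}$.
\end{itemize}
The increase in (a) has mean $n'$, by translation invariance, and mean square at most $Cn^2$.
So (a) has probability at least $c$. The other conditions have probability $1-o(1)$, by
Markov's inequality. For (c) we use \eqref{peierls}, \eqref{compare}, and the fact that, by \eqref{res}, the
squared Hilbert--Schmidt norm of $G_z-G^\circ_z$ is at most $\gamma^{-4}$ times the number
of changed bonds. The factor $\exp(-cm)$ outweighs every fixed power of $T$, which covers
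the sums over $\CB$ and the grid. Thus $\chi$ is favorable with probability at least $c$.
Until the last step we fix a favorable $\chi$.

\subsection{An insulated wire}

Starting from $\chi^\circ$, make the tube solid. This gives the \emph{filled}
configuration. Closing all bonds that touch the slot gives the \emph{dormant}
configuration, marked by a superscript $\mathrm d$.

An \emph{active} configuration is
specified by a site $s_k$ and a neighbor $y$ of the slot adjacent to $s_k$. Its \emph{wire}
$x_1,\dots,x_n$ consists of $s_k,\dots,s_{k+n-1}$ if $k\le n$, and of
$s_k,\dots,s_{k-n+1}$ if $k>n$. It is obtained from the dormant configuration by opening
the $n$ bonds of the path $x_0=y,x_1,\dots,x_n$.

For a potential $V$, let $\CD(V)$ be the norm of $\nabla V$ over the open bonds that do
not touch the slot. In an active configuration we normalize $V(y)=0$ and write
$\phi_i=V(x_i)$, with Euclidean norm $|\phi|$. Let $\phi^0$ be the positive multiple of
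$\sin(\pi i/(2n+1))$, $1\le i\le n$, that has norm $q^{-1/2}$.

\begin{lemma}\label{wire}
The following statements hold, and remain true after flipping up to $J$ bonds at distance at least
$40K$ from the slot.
\begin{itemize}
\item[(1)] The oscillation of any periodic $V$ over the sites of the tube outside the slot
is at most $\Lambda\CD(V)$.
\item[(2)] The non-zero spectrum of $A^{\mathrm d}$ lies above $1/(\Lambda n)$.
\item[(3)] In an active configuration the two lowest non-zero eigenvalues are
\[
\lambda_j=\frac{(2j-1)^2\pi^2}{4qn^2}\big(1+O(\Lambda n^{-1/2})\big),\qquad j=1,2.
\]
With a suitable sign, the real unit eigenfield $\psi=\nabla V$ for $\lambda_1$ has
$|\phi-\phi^0|\le\Lambda n^{-1/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{ext} to the filled configuration. Its irregular components have at most
$CJm$ blocks and lie outside the tube. If $b$ is at distance at least $10K$ from the slot,
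no bond of $D(b)$ touches the slot. So the norm of $\nabla\widetilde V$ over such bonds is at
most $\Lambda\CD(V)$. In the lattice formed by these bonds, two sites at distance
$10K$ from the slot have effective resistance $O(\log n)$ between them, as one sees by
using coordinate half-planes. Every other site of the tube outside the slot is joined to
one of these by an open path of bounded length avoiding the slot. Since $\widetilde V-V$ is
constant on the tube, (1) follows.

Now take an active configuration and $F=\nabla V\perp\ker A$. We have
\begin{equation}\label{energy}
\|QF\|^2=\sum_{i=1}^n|\phi_i-\phi_{i-1}|^2+\CD(V)^2 .
\end{equation}
Let $V_0$ equal $0$ on the slot and $V$ elsewhere. By (1), the norm of $\nabla V_0$ over
the open bonds of the filled configuration is at most $\Lambda\sqrt n\,\CD(V)$. Its
extension from Lemma~\ref{ext} therefore has
$\|\nabla\widetilde V_0\|\le\Lambda\sqrt n\,\CD(V)$. Extend $\phi$ by zero off the wire. Then
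$\widetilde V_0+\phi$ and $V$ have the same gradient on open bonds, and \eqref{ker} gives
\[
\|F\|\le\|\nabla\phi\|+\Lambda\sqrt n\,\CD(V),\qquad
\|\nabla\phi\|^2=q|\phi|^2+|\phi_n|^2+\sum_i|\phi_i-\phi_{i-1}|^2 .
\]
The same argument with no wire proves (2). In the other direction, each of
$x_2,\dots,x_n$ has $q$ closed bonds to sites where $|V|\le\Lambda\CD(V)$. Since
$|\phi_i|\le\sqrt n\|QF\|$ for all $i$, we obtain
\begin{equation}\label{norms}
\big|\,\|F\|-\sqrt q\,|\phi|\,\big|\le\Lambda\sqrt n\,\|QF\| .
\end{equation}

The number $\lambda_j^{-1/2}$ is the maximum, over $j$-dimensional subspaces of
$(\ker A)^\perp$, of the minimum of $\|F\|/\|QF\|$. Every $\phi$ occurs with $\CD(V)=0$,
because adding an element of $\ker A$ changes neither $\phi$ nor $\CD$. So by \eqref{energy}
and \eqref{norms},
\[
\lambda_j^{-1/2}=(q/\mu_j)^{1/2}+O(\Lambda\sqrt n),\qquad
\mu_j=4\sin^2\frac{(2j-1)\pi}{4n+2},
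\]
where the $\mu_j$ are the eigenvalues of the path with one end fixed and one end free. For $F=\psi$,
\eqref{norms} gives $\sqrt q|\phi|=1+O(\Lambda n^{-1/2})$. By \eqref{energy} the Rayleigh
quotient of $\phi$ on the path is then at most $\mu_1(1+\Lambda n^{-1/2})$. As
$\mu_2\ge8\mu_1$, the estimate on $\phi-\phi^0$ follows.
\end{proof}

By the choice of $n$ and $C_1$, all these eigenvalues $\lambda_1$ lie in the middle half of
$[x,x(1+\ell^{-30})]$. From now on we write $\lambda$ for $\lambda_1$.

\subsection{Coupling the wire to the applied field}

The strength with which the resonance is excited is $\alpha=\langle\psi,h\rangle$.
Since $(Q-\lambda)\psi\perp\CE$ and $\psi\perp e$,
\begin{equation}\label{alpha}
\alpha=\langle\psi,(Q-\lambda)E\rangle\quad\text{for every }E\in e+\CE .
\end{equation}

\begin{lemma}\label{couple}
Some active configuration, with no further flips, has $|\alpha|\ge2/n$.
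\end{lemma}

\begin{proof}
Let $u_z$ be a potential for $E_z^{\mathrm d}$ in the tube, and put $u=u_0$. Write $\osc$
for the oscillation over the slot and its neighbors, and let $\Omega=\osc u$.

\emph{Step 1: $\Omega\ge n/\Lambda$.} The gradient $F=E_0^{\mathrm d}-E_0^\circ$ satisfies
\[
\|Q^{\mathrm d}F\|^2=\langle F,(Q^\circ-Q^{\mathrm d})E_0^\circ\rangle
\le\big(\|Q^{\mathrm d}F\|+C\sqrt n\,\Omega+\|M\|_\Sigma\big)\|M\|_\Sigma .
\]
Here we used that bonds of the tube not touching the slot are open, and that
$|F|\le\Omega+M$ on the others. By (b), $\|Q^{\mathrm d}F\|\le\Lambda\sqrt{n(1+\Omega)}$.
Then (a) and Lemma~\ref{wire}(1) give $n/2\le\Omega+\Lambda\sqrt{n(1+\Omega)}$, which implies
the claim.

\emph{Step 2: $\osc(u_\lambda-u)\le\Lambda\sqrt n$.} By Lemma~\ref{wire}(2), \eqref{res} and (b),
on a circle $|z|=1/(\Lambda n)$ we have $\|E^{\mathrm d}_z-E_z^\circ\|\le\Lambda n^{3/2}$ and
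$\|E_z^\circ\|_\Sigma\le\Lambda\sqrt n$. Both fields are analytic inside this circle.
By Cauchy's estimate, between $z=0$ and $z=\lambda$ they change in these norms by at most
$\Lambda n^{1/2}$ and $\Lambda n^{-1/2}$ respectively. The first change alters potential differences in the tube by at most
$C\sqrt{\log n}$ times its norm, by the resistance of the full lattice. The second alters them by at
most $C\sqrt n$ times its norm. This proves the claim.

\emph{Step 3: a formula for $\alpha$.} Take $E=E^{\mathrm d}_\lambda$ in \eqref{alpha} and sum by
parts along the wire. With $\phi_{n+1}=\phi_n$ and $c_i=2\phi_i-\phi_{i-1}-\phi_{i+1}$,
\[
\alpha=\langle\psi,(Q-Q^{\mathrm d})E_\lambda^{\mathrm d}\rangle
=\sum_{i=1}^nc_i\,[u_\lambda(x_i)-u_\lambda(y)] .
\]
The eigenvalue equation at $x_i$ says that $(1-\lambda)c_i/\lambda$ is the sum of the
drops of $V$ across the closed bonds at $x_i$. For $1<i<n$ this sum is $q\phi_i+O(\Lambda/n)$,
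by Lemma~\ref{wire}(1) and $\CD(V)\le\sqrt\lambda$. For $i=1,n$ it is $O(1)$. Hence
$\sum_i|(1-\lambda)c_i/\lambda-q\phi^0_i|\le\Lambda n^{1/4}$, while $\sum_i\phi_i^0\ge c\sqrt n$.
With the probability weights $\theta_i=\phi^0_i/\sum_j\phi^0_j$, Steps 1 and 2 give
\begin{equation}\label{alphalow}
|\alpha|\ge c\lambda\sqrt n\,\Big(\Big|u(y)-\sum_i\theta_iu(x_i)\Big|-\Lambda n^{-1/4}\Omega\Big).
\end{equation}

\emph{Step 4: choosing the attachment.} Let $\Theta$ be the maximum of
$|u(y)-\sum_i\theta_iu(x_i)|$ over all active configurations. We claim that
$\Omega\le C\Theta$. The function $u$ is harmonic for the ordinary lattice Laplacian on the slot,
because $u_z$ is so for $z\neq0$. Define a Markov chain on the slot as follows. Run a simple
random walk until it leaves the slot, from $s_k$ to $y$ say. Then jump with probability
$\theta_i$ to the site $x_i$ of the wire specified by $s_k$ and $y$. The kernel $\Pi$ of this chain satisfies
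$|u-\Pi u|\le\Theta$.

The walk leaves at its first step with probability at least $1/2$. So each jump toward
the farther end of the slot, of length between $0.1n$ and $0.9n$, has probability at least
$c/n$. From $k\le0.4n$ such jumps reach all of $[0.5n,0.6n]$. From $0.4n<k\le n$ they reach
all of $[1.2n,1.3n]$. From either of these ranges they reach all of $[0.9n,1.1n]$. The case
$k>n$ is symmetric. Thus all rows of $\Pi^2$ dominate one measure of mass $c$, and $\Pi^2$
contracts oscillations on the slot by a factor $1-c$. So $u$ has oscillation at most $C\Theta$ on the
slot. Its value at each neighbor is within $\Theta$ of an average over the slot, which proves the claim.

For the maximizing attachment, \eqref{alphalow} and Step 1 give
$|\alpha|\ge c\lambda\sqrt n\,\Omega\ge n^{-1/2}/\Lambda\ge2/n$.
\end{proof}

\subsection{Tuning the resonance with distant bonds}

Moving an eigenvalue by changing Bernoulli variables where unique continuation shows
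the eigenfunction to be not too small is an idea from localization theory
\cite{BK,Imbrie,LZ}. Here we must also preserve the coupling.

Consider any active configuration covered by Lemma~\ref{wire}. Define the height of a bond
as the second coordinate of its midpoint. Every bond $b$ has a nearby bond $b'$, higher
by $1/2$ or $1$, with $|\psi(b')|\ge\lambda|\psi(b)|/(2d)$. If $b$ points in the second
direction, this follows from conservation of the current $(\chi-\lambda)\psi$ at its upper end. Otherwise it
follows from the vanishing circulation of $\psi$ round the square above $b$.

Start from a bond touching the wire with $|\psi|\ge1/n$, which exists by Lemma~\ref{wire}, and repeat this step.
Let $T^{-3}\le\tau\le T^{-2}$. Since $\|\psi\|=1$, the value falls to $\tau$ or below within
$\tau^{-2}+1$ steps, and this takes at least $c\ell^9$ steps. The first such bond $b$ thus lies in
$\CB$, is farther than $40K$ from the slot, and has
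\begin{equation}\label{tuner}
cn^{-2}\tau\le|\psi(b)|\le\tau .
\end{equation}

Flip $b$, and suppose the total number of flips is still at most $J$. Let $\lambda',\psi'$
be the new lowest non-zero eigenvalue and its eigenfield. We have $\|(A'-\lambda)\psi\|\le|\psi(b)|$.
By Lemma~\ref{wire}, the spectrum of $A'$ other than $\lambda'$ is at distance at least
$cn^{-2}$ from $\lambda$. The same holds with the configurations exchanged. So, with a
suitable sign,
\begin{equation}\label{close}
\|\psi'-\psi\|\le Cn^2\min\{|\psi(b)|,|\psi'(b)|\} .
\end{equation}
In particular $|\psi(b)|$ and $|\psi'(b)|$ agree to within a factor $Cn^2$. The identity
$(\lambda'-\lambda)\langle\psi,\psi'\rangle=\pm\psi(b)\psi'(b)$ and \eqref{tuner} now give
\begin{equation}\label{shift}
N^{-4}\tau^2\le|\lambda'-\lambda|\le N^2\tau^2 .
\end{equation}

We build a binary tree of depth $J$ whose root is the configuration of Lemma~\ref{couple}.
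Put $\tau_j=T^{-2}N^{-10j}\ge T^{-3}$. At a node of depth $j-1$, choose a bond satisfying
\eqref{tuner} with $\tau=\tau_j$. One child has this bond flipped and the other is
unchanged. By \eqref{shift}, a shift at one level is far larger than the sum of all later
shifts. So the eigenvalues at the $2^J\ge N+1$ leaves are mutually separated by at least
$N^{-5}T^{-6}$.

\begin{lemma}\label{keep}
If $Q,\lambda,\psi$ belong to a leaf and $|z-\lambda|\le2\gamma$, then
$|\langle\psi,(Q-Q^\circ)E_z^\circ\rangle|\ge1/n$.
\end{lemma}

\begin{proof}
At the root, with $z$ equal to its eigenvalue, this inner product is $\alpha$, by
\eqref{alpha}. On passing to the leaf, $\psi$ and $z$ change by at most $T^{-2}$. By (b) and
Cauchy's estimate, the contribution of the tube changes by $o(1/n)$.

It remains to bound the contribution of the flipped bonds, where $E_z^\circ$ could be
large because their positions were chosen adaptively. Let $b_1,\dots,b_k$ be the bonds
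flipped on the way to the leaf, in order, and let $t_j$ be the value of $|\psi(b_j)|$ just
before the flip. By \eqref{tuner} and \eqref{close}, all later eigenfields are at most $Cn^2t_j$ at $b_j$.
Each eigenfield satisfies $\psi=G_\lambda^\circ(Q-Q^\circ)\psi$. Hence
\[
t_j\le\sum_{b\in\Sigma}\kappa(b,b_j)+Cn^2\sum_{i<j}t_i\,\kappa(b_i,b_j).
\]
Iterating gives, for each $b\in\Sigma$, at most $2^J$ products of $\kappa$ along chains from
$b$ to $b_j$. Each product, multiplied by $Y(b_j)$, is at most $W(b)$. Since $M\le T+Y$, the
contribution of the flipped bonds is at most
\[
Cn^2\sum_jt_jM(b_j)\le CJn^2\Big[T^{-1}+(Cn^2)^J\sum_{b\in\Sigma}W(b)\Big].
\]
This is $o(1/n)$ by (b), because $(Cn^2)^J\le\exp(C\ell^2)$.
\end{proof}

\subsection{Returning to the original network}

A \emph{pattern} $\omega$ prescribes $\chi$ on the tube, as in one of the active
configurations, and on at most $J$ other bonds of $\CB$. There are at most
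$Cn(2|\CB|+1)^J\le\exp(n)$ patterns. Superscripts $\omega$ and $\circ\omega$ refer to $\chi$
and $\chi^\circ$ overwritten by $\omega$. Each leaf has the form $\chi^{\circ\omega}$, and by (c)
we have $\Delta:=Q^{\circ\omega}-Q^\circ=Q^\omega-Q$.

Let $z$ be the grid point nearest to the eigenvalue $\lambda$ of a leaf. By \eqref{res} and
Lemma~\ref{keep},
\[
\frac1{2\gamma n}\le\frac{|\langle\psi,\Delta E_z^\circ\rangle|}{|z-\lambda|}
\le\|E_z^{\circ\omega}-E_z^\circ\|=\|G_z^\circ\Delta E_z^{\circ\omega}\|
\le Cn^2\|E_z^{\circ\omega}\|_\CB .
\]
Again by \eqref{res},
\[
E_z^\omega-E_z^{\circ\omega}
=(I+G_z^\omega\Delta)\big[E_z-E_z^\circ+(G_z-G_z^\circ)\Delta E_z^{\circ\omega}\big].
\]
Since $\|G_z^\omega\|\le1/\gamma$, condition (c) bounds the norm of this over $\CB$ by
$(1+\|E_z^{\circ\omega}\|_\CB)/2$. Therefore
\begin{equation}\label{large}
\|E_z^\omega\|_\CB\ge cn^{-3}T^{50d}.
\end{equation}

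Let $I_z$ be the closed interval of radius $T^{-8}$ about $\Real z$. Use a smooth cutoff to write
$(z-\lambda)^{-1}=f_z(\lambda)+g_z(\lambda)$, with $f_z$ supported in $I_z$, $|f_z|\le1/\gamma$,
and $\|g_z\|_{C^4}\le CT^{40}$. By Lemma~\ref{local} and (d),
\[
\|e+g_z(A^\omega)h^\omega\|_\CB\le CT^{41+4d},
\]
which is negligible compared with
\eqref{large}. So the event
\[
\mathcal F_z=\big\{\|f_z(A^\omega)h^\omega\|_\CB\ge1\text{ for some pattern }\omega\big\}
\]
occurs. We have shown that every favorable $\chi$ belongs to $\mathcal F_z$ for $N+1$ grid
points whose intervals $I_z$ lie in $[x,x(1+\ell^{-30})]$ and are at least $T^{-7}$ apart.

The law of $\chi^\omega$ is that of $\chi$ conditioned on an event of probability at least
$\exp(-Cn)$. Summing over patterns and using \eqref{point},
\[
\Pro(\mathcal F_z)\le\exp(Cn)\,|\CB|\,\gamma^{-2}\nu_L(I_z)\le\exp(C_2n)\,\nu_L(I_z)
\]
for a constant $C_2$. The union of the events $\mathcal F_z$ with
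$\nu_L(I_z)<\gamma^2\exp(-C_2n)$ has probability at most $2\gamma$, so some favorable $\chi$
avoids it. Its $N+1$ intervals all have $\nu_L$-measure at least $\exp(-Cn)$.

The grid is finite, so the same intervals occur for infinitely many $L$. They are closed, so
the bound passes to the weak limit $\nu$. As $n\le C/\sqrt x$ and
$T^{-7}\ge\exp(-\ell^{11})$, Theorem~\ref{spread} is proved.

\section{Why no expansion can converge much faster}

The resonances we have constructed come in tiny clusters with much wider spaces between
them. What matters for polynomials, however, is closer to logarithmic capacity than to
length; compare \cite{CT}. We prove directly that, for $N$ large, every polynomial $r$ of
degree at most $N$ satisfies
\begin{equation}\label{BM}
|r(z)|^2\le\exp\big[\ell^C(\sqrt N+N\sqrt{|z|})\big]\int|r|^2d\nu,\qquad-1\le z\le0 .
\end{equation}
Since $r(z)=1$ and $\lambda-z\le2$ in \eqref{err}, this inequality, used with $N+1$ in place of
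$N$, gives both lower bounds in Theorem~\ref{main}.

In this section put $z^-=1/N$, $z^+=\ell^{-C_1}$ and $\rho=\exp(-\ell^{11})$. Scale $r$ so that
$\int|r|^2d\nu=\exp(-C\sqrt N)$, with $C$ as in Theorem~\ref{spread}. Then each interval
$[x,x(1+\ell^{-30})]\subset[z^-,z^+]$ contains $N+1$ points, at least $\rho$ apart, where
$|r|\le1$. Lagrange interpolation at one such set of points gives the crude bound
\begin{equation}\label{crude}
\log|r(\lambda)|\le2N\ell^{11}\quad\text{for }|\lambda|\le1 .
\end{equation}
This already proves \eqref{BM} when $|z|\ge z^+/8$.

For smaller $|z|$ we pass to the variable $w$ of Section 4.3, and set
\[
\lambda(w)=\frac{z^--z^+w^2}{1-w^2},\qquad
f(w)=r(\lambda(w))\Big(\frac{1-w}{1+w}\Big)^N .
\]
The function $f$ is analytic except at $w=-1$ and is bounded for $\Real w\ge0$. The imaginary
axis is mapped into $[z^-,z^+]$, and there $|f|=|r|$. Let
\[
w_0=\sqrt{z^-/z^+},\qquad\Phi(w)=\Real\,(w+w_0)^{1-1/\ell}.
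\]
On $\Real w\ge0$ this function is harmonic, has $|\nabla\Phi|\le C$, and satisfies
$\Phi\ge\ell^{-1}|w+w_0|^{1-1/\ell}$. Let $H\ge0$ be the least number with
$\log|f|\le H\Phi$ on the imaginary axis. By the Phragm\'en--Lindel\"of principle the same
inequality holds for $\Real w\ge0$. We claim that
\begin{equation}\label{H}
H\le CN\ell^{12}.
\end{equation}

If $H>0$ there is a point $w_*=it$, $t\ge0$, where $\log|f(w_*)|=H\Phi(w_*)$. If $t\ge1/2$,
then \eqref{H} follows from \eqref{crude}. Otherwise put $s=|w_*+w_0|\le1$ and
$\varrho=s\ell^{-13}$. On the disk $|w-w_*|\le\varrho$,
\begin{equation}\label{disk}
\log|f(w)|\le\log|f(w_*)|+k-1,\qquad k=\lceil C(H+N)\varrho\rceil+1 .
\end{equation}
On the right half of the disk this follows from $|\nabla\Phi|\le C$. On the left half we
also use $f(w)=f(-w)[(1-w)/(1+w)]^{2N}$ and $\Phi(\bar w)=\Phi(w)$.

The segment from $w_*$ to $w_*+i\varrho/10$ is mapped, with derivative at most $1$ in modulus,
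onto an interval of length at least $cz^+\varrho^2$ whose left end is at most $z^+s^2$.
The ratio of these is at least $c\ell^{-26}$. So the segment contains $N+1$ points, at least
$\rho$ apart, where $|f|\le1$. If $k\le N+1$, interpolate $f$ at $k$ of them. Hermite's
remainder formula on the boundary of the disk and \eqref{disk} give
\[
|f(w_*)|\le k\rho^{-k}+9^{-k}\exp(k)\,|f(w_*)| .
\]
Hence $\log|f(w_*)|\le2k\ell^{11}$. If $k>N+1$ the same bound follows from \eqref{crude}.
Since $\Phi(w_*)\ge s/\ell$, we conclude that
\[
Hs/\ell\le C\ell^{11}\big[(H+N)s\ell^{-13}+1\big].
\]
For large $N$ the term containing $H$ on the right is absorbed by the left side. As
$s\ge N^{-1/2}$, this proves \eqref{H}.

Finally let $-z^+/8\le z\le0$. Then $z=\lambda(w)$ for a real $w\in[w_0,1/2]$ with
$w\le\sqrt{(z^-+|z|)/z^+}$, and $\Phi(w)\le Cw$. Thus
\[
\log|r(z)|\le H\Phi(w)+CNw\le\ell^C(\sqrt N+N\sqrt{|z|}).
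\]
This proves \eqref{BM} and completes the proof of Theorem~\ref{main}.

\section{Conclusion}

For the supercritical bond network, the expansion associated with subspace substitution
remains useful although the spectral gap it assumes is absent. With a fictitious gap $1/N$
it converges uniformly in the contrast. No other method built from $Q$ and $\Gamma$ improves the exponent
of its error by more than a power of $\log N$. The conjugate gradient method, which needs
no estimate of $z^-$, obeys the same two bounds in energy. In particular, none of these methods
converges geometrically for insulating pores.

The result has some limits. We have not removed the logarithmic factor. Doing so by the
present approach would require tuning resonances at a fixed distance from the edge of the
spectrum, where the surrounding network is itself resonant. The lower bound concerns the
infinite network: a sample of moderate size will usually lack the rare structures we have
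used, and a method adapted to that sample may converge faster. It also does not cover
methods that use other operations, such as multigrid. The critical point $p=p_c$, continuum
media, and elasticity remain to be studied.

\end{document}
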